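# A sharp external-field threshold for the Parisi formula of the Ising perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine for which homogeneous external fields $h$ the Parisi formula for the Gaussian Ising perceptron remains valid. At every constraint density, it holds for all Lipschitz potentials if and only if $\tanh^2h\le1/3$. The same condition is equivalent to differentiability of the limiting pressure for all bounded Lipschitz potentials, and to a quenched large deviation principle with a convex rate function. Above the threshold no choice of spin cost repairs the formula: for a large-margin error-counting potential, every subsequential limit of the pressure has a first-order transition. For i.i.d. square-integrable fields with $|h|$ unimodal, the criterion becomes $\mathbb E(1-\tanh^2h)(1-3\tanh^2h)\ge0$. The main step shows that this one inequality makes the Ising spin transform concave on the whole path space. For homogeneous fields, concavity was known at $h=0$ and was known to fail above the threshold. The passage from concavity to the formula uses the cavity estimates of the zero-field proof.

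## Contents

1. Introduction
2. Proof of the threshold theorem
3. Concavity of the spin transform
4. Cavity with external fields
5. First-order transitions

## Disclaimer

The positive half of Theorem 1.1 uses results of the working draft [13], identified where they are needed. The proofs of Theorems 1.3 and 1.4 do not depend on its cavity analysis.

# 1 Introduction

We consider the Ising perceptron with Gaussian disorder and an external field on the spins. Let $h,h_1,h_2,\dots$ be i.i.d. with law $\pi$, and assume throughout that $\mathbb Eh^2<\infty$. A homogeneous field corresponds to a point mass. The spin prior is

$$
\lambda_N=\lambda^{h_1}\otimes\dots\otimes\lambda^{h_N},\qquad \lambda^h(\tau)=\frac{e^{h\tau}}{2\cosh h},\quad \tau=\pm1 .
$$

Let $g_1,\dots,g_M$ be independent standard Gaussian vectors in $\mathbb R^N$, independent of the fields, where $M=M_N$ and $M/N\to\alpha\in(0,\infty)$. For a Lipschitz potential $u$, the free energy is

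$$
F_N(u)=\frac1N\log\int\exp\Big\{\sum_{k\le M}u(x_k(\sigma))\Big\}\lambda_N(d\sigma),\qquad x_k(\sigma)=\frac{g_k\cdot\sigma}{\sqrt N}.
$$

With the disorder held fixed, let $\rho_N$ be the law under $\lambda_N$ of the empirical measure $M^{-1}\sum_k\delta_{x_k(\sigma)}$. The letter $\xi$ denotes a standard Gaussian variable independent of everything else.

Free energies of this kind go back to Gardner and Derrida [9]. At zero field, the limit was recently identified in [11] for bounded Borel potentials and in [13] for Lipschitz potentials. In [13] it is an infimum over overlap paths of a spin cost plus a channel term. This form implies that the pressure is differentiable in every bounded Lipschitz direction. It then yields a quenched large deviation principle for $\rho_N$ with a convex rate function, which settles a conjecture of Bolthausen and Kistler [3]. For spherical spins, [13] allows every square-integrable i.i.d. field. For Ising spins it allows only centered Gaussian fields.

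The Ising proof needs concavity of the spin transform, the functional $\mathcal S_\pi$ defined below. Chen, Issa, and Mourrat [5] proved this concavity at zero field and credit a concurrent proof. Mourrat [10, Section 6] had observed that it fails for strongly biased spins. Specifically, it fails along constant paths when $\tanh^2h>1/3$; see [5, Section 1] and [8, Exercise 6.7]. Chen and Mourrat [6] explain its role for perceptrons through Hamilton–Jacobi equations. Boursier and Mourrat [4] treat external fields in non-convex multi-species models, whose Hamiltonians are Gaussian processes. We know of no earlier proof of concavity for $0<\tanh^2h\le1/3$.

We show that concavity persists on this whole range, and that the three conclusions of [13] just described all fail beyond it. Put

$$
\mathfrak t(\pi)=\mathbb E\,(1-\tanh^2h)(1-3\tanh^2h)=\tfrac12\,\mathbb E\,(\tanh^2)''(h).
$$

We call $|h|$ *unimodal* if, for some $x_0\ge0$, its law consists of a possible atom at $x_0$ and a possible density that is nondecreasing on $[0,x_0]$ and nonincreasing on $[x_0,\infty)$. The path space $\mathcal Q$ and the functionals $\Phi_u$ and $\mathcal A_\pi$ are defined after the theorem.

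**Theorem 1.1** (Sharp threshold). *Suppose that $\mathbb Eh^2<\infty$ and that $|h|$ is unimodal. For each fixed $\alpha\in(0,\infty)$, the following are equivalent.*

*(a) $\mathfrak t(\pi)\ge0$.*

*(b) For every Lipschitz $u$,*

$$
F_N(u)\longrightarrow\inf_{q\in\mathcal Q}\{\mathcal A_\pi(q)+\alpha\Phi_u(q)\}\quad\text{in }L^2. \tag{1}
$$

*(c) There is a function $\mathcal B:\mathcal Q\to(-\infty,\infty]$ such that $\mathbb EF_N(u)\to\inf_q\{\mathcal B(q)+\alpha\Phi_u(q)\}$ for every bounded Lipschitz $u$.*

*(d) For every bounded Lipschitz $u$, the limit of $\mathbb EF_N(\beta u)$ exists and is differentiable in $\beta\in\mathbb R$.*

*(e) Almost surely, $\rho_N$ satisfies a large deviation principle in the weak topology, at speed $M$, with a deterministic good convex rate function.*

Let $\mathcal P_{\rm b}$ be the set of bounded, right-continuous, nondecreasing paths $a:[0,1)\to[0,\infty)$, and let $\mathcal Q$ consist of those bounded by one. Write $a_*=\sup a$, $\langle a,q\rangle=\int_0^1aq$, and $\gamma_a(t)=\mathrm{Leb}\{r:a(r)\le t\}$. For a Lipschitz function $v$, let $f_{\gamma,v}$ solve

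$$
\partial_tf+\tfrac12\big(f_{xx}+\gamma(t)f_x^2\big)=0,\qquad f(T,\cdot)=v. \tag{2}
$$

The solution is given by the Cole–Hopf transform when $\gamma$ is a step function, and by $L^1$-continuity in $\gamma$ otherwise. The channel functional is $\Phi_u(q)=f_{\gamma_q,u}(0,0)$, with $T=1$. The spin transform and the spin cost are

$$
\mathcal S_\pi(a)=\mathbb E\big[f_{\gamma_a,\log\cosh}(0,h)-\log\cosh h\big]-\frac T2,\qquad
\mathcal A_\pi(q)=\sup_{a\in\mathcal P_{\rm b}}\Big\{\mathcal S_\pi(a)+\frac12\langle a,q\rangle\Big\}. \tag{3}
$$

Every $T\ge a_*$ gives the same value. For $\pi=\delta_0$, formula (1) is the Ising formula of [13, Theorem 1.1].

## 1.1 Homogeneous and Gaussian fields

**Corollary 1.2.** *For a homogeneous field $h$, each of the statements (b)–(e) holds if and only if*

$$
|h|\le h_c:=\tfrac12\log(2+\sqrt3)=0.658\ldots
$$

*For a Gaussian field of arbitrary mean and variance, each holds if and only if $\mathfrak t(\pi)\ge0$. All of them hold for a square-integrable field such that $|h|$ has a nonincreasing density.*

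*Proof.* A point mass is unimodal, and $\tanh^2h_c=1/3$. If $h\sim N(\mu,s^2)$ with $s>0$, the density of $|h|$ has logarithmic derivative $s^{-2}\{\mu\tanh(\mu x/s^2)-x\}$. This is concave on $[0,\infty)$ and vanishes at zero, so $|h|$ is unimodal. Finally, a nonincreasing density is a mixture of uniform densities on intervals $[0,y]$. The average of $(\tanh^2)''$ over such an interval is $(\tanh^2)'(y)/y\ge0$. $\square$

## 1.2 The range of concavity

On constant paths, concavity of $\mathcal S_\pi$ is a statement about the replica-symmetric overlap

$$
\mathsf q(b)=\mathbb E\tanh^2(h+b\xi),\qquad b\ge0 .
$$

For unimodal $|h|$, the behavior of $\mathsf q$ at the single point $b=0$ decides concavity at every level of replica symmetry breaking.

**Theorem 1.3** (Concavity of the spin transform). *Consider the statements:*

*(i) $\mathcal S_\pi$ is concave on $\mathcal P_{\rm b}$;*

*(ii) $\mathsf q$ is nondecreasing;*

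*(iii) $\mathfrak t(\pi)\ge0$.*

*Then (i) implies (ii), and (ii) implies (iii). If $|h|$ is unimodal, all three are equivalent.*

In the sign convention of [5], the cascade transform of $p\delta_1+(1-p)\delta_{-1}$, $0<p<1$, is therefore convex exactly when $\max(p,1-p)\le(3+\sqrt3)/6$.

As in [5], we show that the Hessian is diagonally dominant. Its off-diagonal signs come from a monotonicity theorem of Panchenko [12]. At zero field, the signs of the row sums follow from symmetry and the monotonicity of the overlaps in $|h|$. That argument is unavailable at a nonzero field. We replace it by Proposition 3.2, which says that the overlap at every level of the cascade is an increasing *convex* function of $\tanh^2h$.

## 1.3 First-order transitions

The counterexample is the error-counting potential of [9] at a large margin $K$, rescaled and made Lipschitz:

$$
v_K(x)=K^2\min\{1,(x-K)_+\}.
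$$

The functions $P_N(\beta)=\mathbb EF_N(\beta v_K)$ are convex, uniformly Lipschitz, and zero at the origin. They therefore have locally uniform subsequential limits.

**Theorem 1.4** (Latent heat). *Suppose that $\mathbb Eh^2<\infty$ and that $\mathsf q$ is not nondecreasing. There is $\Delta=\Delta(\pi)>0$ such that, for every $\alpha>0$ and every $K\ge K_0(\pi,\alpha)$, each subsequential limit $P$ of $P_N$ satisfies*

$$
P'(\beta_c+)-P'(\beta_c-)\ge\Delta
$$

*at some $\beta_c\in(0,\infty)$. Moreover, statement (e) of Theorem 1.1 fails at every $\alpha$.*

The mechanism is that a small fraction of the constraints acts collectively as a mean-field ferromagnetic coupling. Up to a positive factor, $\mathfrak t(\pi)$ is the quartic Landau coefficient of the Curie–Weiss model in a symmetric random field, and $\tanh^2h=1/3$ is Aharony's tricritical point [1]. Theorem 1.1 shows that, up to this point, no other bounded Lipschitz potential can produce latent heat at any density.

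Unimodality cannot be dropped from Theorem 1.1. Take $\pi=H^{-2}\delta_0+(1-H^{-2})\delta_H$ with $H$ large. Then $\mathfrak t(\pi)\ge H^{-2}-2\cosh^{-2}H>0$. However, $1-\mathsf q(0)=O(H^{-2})$, whereas $1-\mathsf q(H)$ is of order $H^{-1}$. Thus Theorem 1.4 applies.

We do not decide whether (ii) implies (i) for every law $\pi$, and we do not identify the limiting free energy above the threshold.

# 2 Proof of the threshold theorem

We state the scalar identities and the two cavity bounds, and then deduce Theorem 1.1. Abbreviate $\mathcal S=\mathcal S_\pi$ and $\mathcal A=\mathcal A_\pi$.

The gradient of $NF_N(u)$ in each $g_k$ has norm at most $\mathrm{Lip}(u)$, and its derivative in each $h_i$ lies in $[-2,2]$. The Gaussian Poincaré and Efron–Stein inequalities give

$$
\operatorname{Var}F_N(u)\le N^{-2}\{M\,\mathrm{Lip}(u)^2+4N\operatorname{Var}h\}. \tag{4}
$$

## 2.1 Scalar responses

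Call a family of channels $(u_\theta)$ *smooth* if $u_\theta(0)=0$, $u_\theta\in C^3$, and the first three derivatives are bounded uniformly in $\theta$. Let $\theta$ be random, and put $\Phi=\mathbb E\Phi_{u_\theta}$ and $L=\sup_\theta\|u_\theta'\|_\infty$. We use the following facts from [13, Corollary 3.2 and (31)–(32)]. The functional $\Phi$ is Lipschitz for the $L^1$ metric. Each $c\in\mathcal Q$ has a response $p_c\in\mathcal P_{\rm b}$ that is bounded by $L^2$, constant on the plateaus of $c$, and $L^1$-continuous in $c$. It satisfies

$$
\frac d{ds}\Big|_{0+}\Phi\big(c+s(\tilde c-c)\big)=-\frac12\langle p_c,\tilde c-c\rangle . \tag{5}
$$

For paths that are not step functions, (5) follows by integrating the step identity and using continuity.

A spin in a random field is itself a random channel. For $A>a_*$, the family

$$
\ell_h(x)=\log\cosh(h+\sqrt A\,x)-\log\cosh h \tag{6}
$$

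is smooth, with $L^2=A$. Scaling in (2) gives $\mathcal S(a)=\mathbb E\Phi_{\ell_h}(a/A)-A/2$. Let $\hat q_a$ be $A^{-1}$ times the response of this family at $a/A$. Then $\hat q_a\in\mathcal Q$ is constant on the plateaus of $a$, and

$$
\frac d{ds}\Big|_{0+}\mathcal S\big(a+s(\tilde a-a)\big)=-\frac12\langle\hat q_a,\tilde a-a\rangle . \tag{7}
$$

Identity (7) also shows that $\hat q_a$ does not depend on $A$.

## 2.2 The cavity bounds

A *$d$-grid path* is constant on each interval $[j/d,(j+1)/d)$. Let $\mathcal Q_d$ be the set of such paths in $\mathcal Q$. The next proposition assumes neither concavity nor unimodality.

**Proposition 2.1** (Cavity bounds). *Let $u$ be a smooth channel. Then*

$$
\liminf_N\mathbb EF_N(u)\ge\inf_{a\in\mathcal P_{\rm b}}\Big\{\mathcal S(a)+\frac12\langle a,\hat q_a\rangle+\alpha\Phi_u(\hat q_a)\Big\}. \tag{8}
$$

*Let $d\ge2$, and suppose that $q^0\in\mathcal Q_d$ and a $d$-grid path $a^0\in\mathcal P_{\rm b}$ satisfy*

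$$
\langle\hat q_a-q^0,a-a^0\rangle\ge0\qquad\text{for all }a\in\mathcal P_{\rm b}. \tag{9}
$$

*Then*

$$
\limsup_N\mathbb EF_N(u)\le\mathcal S(a^0)+\frac12\langle a^0,q^0\rangle+\alpha\Phi_u(q^0). \tag{10}
$$

## 2.3 Proof of the theorem

*Proof of Theorem 1.1. (a) implies (b).* By Theorem 1.3, $\mathcal S$ is concave. We can therefore use the supporting-pair argument of [13, Section 2.4]. By (7),

$$
\mathcal S(\tilde a)\le\mathcal S(a)-\tfrac12\langle\hat q_a,\tilde a-a\rangle,
\qquad\text{and hence}\qquad
\mathcal A(\hat q_a)=\mathcal S(a)+\tfrac12\langle a,\hat q_a\rangle . \tag{11}
$$

First let $u$ be smooth. The lower bound for $\mathbb EF_N(u)$ follows from (8) and (11).

The cost $\mathcal A$ is nonnegative, convex, and lower semicontinuous. It is finite at the constant path $\hat q_0$. Thus $\mathcal A+\alpha\Phi_u$ has a minimizer $q^0$ on $\mathcal Q_d$. Let $p$ denote the response of $u$, and put $a^0=\alpha p_{q^0}$, which is a $d$-grid path. Minimality, (5), and convexity give

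$$
\mathcal A(q^0)-\tfrac12\langle a^0,q^0\rangle\le\mathcal A(q)-\tfrac12\langle a^0,q\rangle,\qquad q\in\mathcal Q_d .
$$

At $q=\hat q_{a^0}$, the right side equals $\mathcal S(a^0)$. So $a^0$ attains the supremum defining $\mathcal A(q^0)$. Together with (11), this shows that for every $a$,

$$
\tfrac12\langle q^0,a-a^0\rangle\le\mathcal S(a^0)-\mathcal S(a)\le\tfrac12\langle\hat q_a,a-a^0\rangle .
$$

Hence (9) holds, and (10) bounds $\limsup\mathbb EF_N(u)$ by the minimum of $\mathcal A+\alpha\Phi_u$ on $\mathcal Q_d$. Rounding a path down to the grid does not increase $\mathcal A$ and changes $\Phi_u$ by $O(1/d)$. Letting $d\to\infty$ proves convergence of the means.

A Lipschitz $u$ is a uniform limit of smooth channels plus constants. Both sides of (1) are Lipschitz in $u$ for the uniform norm, and they respond to additive constants in the same way as $N\to\infty$. Thus the means converge for every Lipschitz $u$, and (4) gives convergence in $L^2$.

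*(b) implies (c), and (c) implies (d).* The first implication is immediate. Let $u_1,\dots,u_k$ be bounded and Lipschitz. By [13, (98) and the limit following it], there is $C$, independent of $q$, such that

$$
\beta\longmapsto\Phi_{\sum_i\beta_iu_i}(q)-C|\beta|^2
$$

is concave on $\mathbb R^k$. Under (c), the limiting pressure is therefore semiconcave in $\beta$. It is also finite and convex, so it is differentiable.

*(b) implies (e).* For bounded $u$, convergence in (1) is almost sure. Indeed, truncating the fields at level $B$ changes $F_N(u)$ by at most $2N^{-1}\sum_i(|h_i|-B)_+$. After truncation, $NF_N(u)$ has bounded differences in the rows and the fields. Apply the bounded-differences inequality, Borel–Cantelli, and the strong law, and then let $B\to\infty$.

Sections 7.2–7.3 of [13] derive (e) through the Gärtner–Ellis and Dawson–Gärtner theorems [7] from three facts: almost sure convergence for each bounded Lipschitz potential, differentiability on finite-dimensional spaces of such potentials, and the bound $\sum_kx_k(\sigma)^2\le\|(g_{ki})\|_{\rm op}^2$. We have just proved the first two. The third holds for every $\sigma\in\{-1,1\}^N$.

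*Each of (d) and (e) implies (a).* If $\mathfrak t(\pi)<0$, then $\mathsf q$ is not nondecreasing, by Theorem 1.3. Theorem 1.4 excludes both (d) and (e). $\square$

**Organization.** Section 3 proves Theorem 1.3, Section 4 proves Proposition 2.1, and Section 5 proves Theorem 1.4.

# 3 Concavity of the spin transform

Let $\gamma:[0,T]\to[0,1]$ be a right-continuous step function, and let $f$ solve (2) with terminal value $\log\cosh$. Primes denote derivatives in $x$. Put

$$
m=f',\qquad\mathcal D=\partial_t+\tfrac12\partial_x^2+\gamma m\,\partial_x .
$$

Differentiating (2) gives

$$
\mathcal Dm=0,\qquad\mathcal Dm'=-\gamma(m')^2,\qquad\mathcal Dm''=-3\gamma m'm'',\qquad\mathcal D(m^2)=(m')^2 . \tag{12}
$$

For $s\in(0,T]$, let $G=G^s$ be the bounded solution of

$$
\mathcal DG=0\ \text{ on }[0,s)\times\mathbb R,\qquad G(s,\cdot)=m(s,\cdot)^2 .
$$

Thus $G^s(0,x)$ is the overlap at level $s$ of one spin in the field $x$. The function $m$ is odd in $x$, and $G$ is even.

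## 3.1 Regularity and a maximum principle

We need the following bounds, which are of a standard type; compare [2]. Uniformly in time, for each $j\ge1$,

$$
|m|\le1,\qquad|\partial_x^jm|+|\partial_x^jG|\le C_je^{-2|x|},\qquad m'\ge c\,e^{-2|x|}, \tag{13}
$$

where $c>0$ and the constants may depend on $\gamma$, $s$, and $T$.

To check them, take an interval $[t_0,t_1)$ on which $\gamma$ is constant. A bounded solution of $\mathcal D\psi=0$ satisfies

$$
\psi(t,x)=\frac{\mathbb E[\psi(t_1,x+X)e^{\gamma\Theta}]}{\mathbb Ee^{\gamma\Theta}},\qquad
\Theta=f(t_1,x+X)-f(t_1,x),\quad X=\sqrt{t_1-t}\,\xi . \tag{14}
$$

Suppose that (13) holds at $t_1$. Then $|\Theta|\le|X|$, and each $x$-derivative of $\Theta$ is $O(e^{2|X|-2|x|})$. Differentiating (14) gives the upper bounds at time $t$. For $\psi=m$, the first derivative is the weighted average of $m'(t_1,x+X)$ plus $\gamma$ times a variance, which gives the lower bound. Backward induction from $m(T,\cdot)=\tanh$ proves (13). Formula (14) also shows that all $x$-derivatives are jointly continuous.

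**Lemma 3.1** (Maximum principle). *Let $z$ be bounded and continuous on $[0,s]\times[0,\infty)$, with $z(s,\cdot)\ge0$ and $z(\cdot,0)=0$. Suppose that $[0,s)$ is a finite union of intervals $[t_0,t_1)$, on each of which $z$ is $C^{1,2}$ for $x>0$ and*

$$
\partial_tz+\tfrac12z''+bz'+cz\le0 .
$$

*If the coefficients satisfy $xb\le C(1+x^2)$ and $c\le C$ for some $C\ge0$, then $z\ge0$.*

*Proof.* Put $y=z+\varepsilon e^{\Lambda(s-t)}(1+x^2)$ with $\Lambda>1+3C$. Then $y$ satisfies the differential inequality strictly. It is positive at $t=s$, at $x=0$, and for all large $x$. If it has a zero, take one with the largest time coordinate. There $y=y'=0$, $y''\ge0$, and the right time derivative is nonnegative, a contradiction. Let $\varepsilon\downarrow0$. $\square$

## 3.2 Convexity in the squared magnetization

**Proposition 3.2.** *The ratio*

$$
\omega(x)=\frac{G'(0,x)}{(\tanh^2)'(x)}
$$

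*extends smoothly to $[0,\infty)$, where it is nonnegative and nondecreasing.*

*Proof.* We compare $m^2$ with $\tanh^2$, and then $G$ with $m^2$. All inequalities below are for $x>0$.

*Step 1: $m$ is concave.* By (12), $z=-m''$ solves $\mathcal Dz+3\gamma m'z=0$. It is odd and has nonnegative terminal value. Lemma 3.1 gives $m''\le0$. In particular, $xm'\le m$.

*Step 2: comparison of $m^2$ with $\tanh^2$.* Put $k=m'+m^2$. Then $k(T,\cdot)=1$ and $\mathcal Dk=(1-\gamma)(m')^2$. Since $\gamma\le1$,

$$
\mathcal Dk'+\gamma m'k'=2(1-\gamma)m'm''\le0 .
$$

Hence $k'\ge0$. Letting $x\to\infty$ and using (13) gives $k\le1$. Thus $m'\le1-m^2$, and so $m\le\tanh$. The inequality $k'\ge0$ now gives

$$
(\log m')'\ge-2m\ge-2\tanh=(\log\tanh')' .
$$

Therefore $m'/\tanh'$ is nondecreasing. Since $m$ and $\tanh$ vanish at zero, $m/\tanh$ is a weighted running average of this ratio and is also nondecreasing. Multiplying the two ratios shows that

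$$
(m^2)'/(\tanh^2)'\quad\text{is positive and nondecreasing.} \tag{15}
$$

*Step 3: two quotients.* Put

$$
\phi=(m^2)',\qquad\nu=\frac{m''}m,\qquad w=\frac{G'}{\phi}.
$$

Both $\nu$ and $w$ are quotients of smooth odd functions. By (13), the derivatives of the denominators at zero are bounded below uniformly in time. So $\nu$ and $w$ extend to smooth even functions, whose $x$-derivatives are jointly continuous. By (13) again, $\nu'$ and $w'$ are bounded on $x\ge1$. They therefore satisfy the regularity conditions of Lemma 3.1 and vanish at $x=0$.

The drifts that will appear are

$$
b_1=\gamma m+\frac{m'}m,\qquad b_2=\gamma m+\frac{\phi'}{\phi}=b_1+\frac{m''}{m'} .
$$

Step 1 gives $xm'/m\le1$, $\nu\le0$, and $(m'/m)'=\nu-(m'/m)^2\le0$. By (13), $m''/m'$ and its derivative are bounded. Hence $xb_i\le C(1+x^2)$ and $b_i'\le C$ for $i=1,2$.

*Step 4: $\nu$ is nondecreasing.* Substituting $m''=\nu m$ in (12) gives

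$$
\partial_t\nu+\tfrac12\nu''+b_1\nu'+3\gamma m'\nu=0 .
$$

Thus $z=\nu'$ satisfies

$$
\partial_tz+\tfrac12z''+b_1z'+(b_1'+3\gamma m')z=-3\gamma m''\nu=-3\gamma m\nu^2\le0 .
$$

The terminal value $\nu(T,\cdot)=-2\cosh^{-2}$ is nondecreasing. Lemma 3.1 gives $\nu'\ge0$.

*Step 5: $w$ is nonnegative and nondecreasing.* We have $\mathcal DG'+\gamma m'G'=0$ and $G'(s,\cdot)\ge0$. Hence $G'\ge0$, and so $w\ge0$. Differentiating the last identity in (12) gives

$$
\mathcal D\phi+\gamma m'\phi=2m'm''=\nu\phi .
$$

Substitute $G'=w\phi$ in the equation for $G'$ and divide by $\phi$:

$$
\partial_tw+\tfrac12w''+b_2w'+\nu w=0,\qquad w(s,\cdot)=1 .
$$

By Step 4, $z=w'$ satisfies

$$
\partial_tz+\tfrac12z''+b_2z'+(b_2'+\nu)z=-\nu'w\le0 .
$$

Lemma 3.1 gives $w'\ge0$. Finally, $\omega$ is the product of $w$ and the ratio in (15), both taken at time zero. $\square$

**Corollary 3.3.** *If $|h|$ is unimodal with mode $x_0$, then*

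$$
\mathbb E\,G''(0,h)\ge2\,\omega(x_0)\,\mathfrak t(\pi).
$$

*Proof.* Put $\psi=(\tanh^2)'$, which is nonnegative on $[0,\infty)$. For $y\ge0$ with $y\ne x_0$,

$$
\frac{G'(0,y)-G'(0,x_0)}{y-x_0}
=\omega(x_0)\frac{\psi(y)-\psi(x_0)}{y-x_0}+\frac{\omega(y)-\omega(x_0)}{y-x_0}\,\psi(y).
$$

The last term is nonnegative. Thus $G''(0,\cdot)-\omega(x_0)\psi'$ has a nonnegative average over every subinterval of $[0,\infty)$ having $x_0$ as an endpoint. By continuity it is nonnegative at $x_0$. The layer-cake decomposition on each side of $x_0$ writes the law of $|h|$ as a mixture of $\delta_{x_0}$ and uniform laws on such intervals. Since $G''$ and $\psi'$ are even and $\mathbb E\psi'(h)=2\mathfrak t(\pi)$, the claim follows. $\square$

## 3.3 Diagonal dominance

The next lemma is a form of Panchenko's theorem [12]. We include a short proof.

**Lemma 3.4.** *Let $\gamma\le\tilde\gamma$ be two step coefficients as above. Then $G^s\le\tilde G^s$ for every $s$.*

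*Proof.* The odd function $z=\tilde m-m$ vanishes at time $T$ and satisfies

$$
\tilde{\mathcal D}z+\tilde\gamma m'z=-(\tilde\gamma-\gamma)mm'\le0\qquad(x>0).
$$

So $\tilde m\ge m$ for $x>0$. Using parity and $G'\ge0$ on the positive half-line, we obtain

$$
\tilde{\mathcal D}(\tilde G-G)=-(\tilde\gamma\tilde m-\gamma m)G'\le0
$$

on all of $\mathbb R$. The terminal value $\tilde m^2-m^2$ is nonnegative. Itô's formula for the diffusion with drift $\tilde\gamma\tilde m$ gives $\tilde G\ge G$. $\square$

*Proof of Theorem 1.3.* On the constant path with value $s$,

$$
\mathcal S(s)=\mathbb E\log\frac{\cosh(h+\sqrt s\,\xi)}{\cosh h}-\frac s2,\qquad
\mathcal S'(s)=-\frac12\mathsf q(\sqrt s),\qquad\mathcal S''(0)=-\frac12\mathfrak t(\pi).
$$

This proves that (i) implies (ii) and that (ii) implies (iii).

Now assume unimodality and (iii). Fix $0=\zeta_0<\dots<\zeta_n=1$, and consider paths equal to $a_j$ on $[\zeta_{j-1},\zeta_j)$, with $0<a_1<\dots<a_n$. Choose $T>a_n$ and put $G_j(x)=G^{a_j}(0,x)$. By the Cole–Hopf formula and (13), $f(0,x)$ is twice continuously differentiable in $(a_j)$. Locally in $(a_j)$, these derivatives are bounded uniformly in $x$.

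Increasing $a_j$ by $\varepsilon$ lowers $\gamma$ by $\zeta_j-\zeta_{j-1}$ on $[a_j,a_j+\varepsilon)$. This changes $f(a_j,\cdot)$ by

$$
-\tfrac\varepsilon2(\zeta_j-\zeta_{j-1})\,m(a_j,\cdot)^2+o(\varepsilon).
$$

Since $\mathcal D$ is the linearization of (2),

$$
\partial_{a_j}\mathcal S=-\tfrac12(\zeta_j-\zeta_{j-1})\,\mathbb EG_j(h).
$$

Let $H$ be the Hessian of $-\mathcal S$. For $i\ne j$, increasing $a_i$ lowers $\gamma$ and leaves the level $a_j$ fixed. Lemma 3.4 gives $H_{ij}\le0$.

Adding $\varepsilon$ to every $a_i$ only lengthens the initial interval on which $\gamma=0$. It therefore replaces $G_j(x)$ by $\mathbb EG_j(x+\sqrt\varepsilon\,\xi)$. By Corollary 3.3,

$$
\sum_iH_{ij}=\tfrac14(\zeta_j-\zeta_{j-1})\,\mathbb EG_j''(h)\ge0 .
$$

Consequently, for every $v\in\mathbb R^n$,

$$
\sum_{i,j}H_{ij}v_iv_j=\sum_j\Big(\sum_iH_{ij}\Big)v_j^2-\sum_{i<j}H_{ij}(v_i-v_j)^2\ge0 .
$$

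Thus $\mathcal S$ is concave on each of these open cones. Any two paths can be approximated in $L^1$ by paths in a common cone. Continuity of $\mathcal S$ proves (i). $\square$

# 4 Cavity with external fields

We prove Proposition 2.1 with the construction of [13], replacing the uniform prior by $\lambda_N$. Three properties of the new prior make this possible. The fields are independent of the Gaussian variables, the coordinates remain exchangeable after averaging, and

$$
\lambda^{h_1}\otimes\dots\otimes\lambda^{h_n}\le2^n\times(\text{the uniform law on }\{-1,1\}^n). \tag{16}
$$

We apply (16) only to a fixed number of inserted spins.

## 4.1 The interpolation and its array limits

Fix $d\ge2$ and $d$-grid paths $q^0,a^0$. Let $\eta$ denote a leaf of the Ruelle cascade with masses $j/d$, $1\le j<d$. Let $Y_k$ be independent Gaussian cascade fields with path $q^0$, completed to variance one by Gaussian variables that are integrated in the partition function. Let $W_i$ be independent cascade fields with path $a^0$. Define

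$$
\mathcal H_t=\sum_{k\le M}u(X_k)+\sqrt{1-t}\,W(\eta)\cdot\sigma-\frac N2(1-t)a^0_*+V_N(\sigma,\eta),\qquad
X_k=\sqrt t\,x_k(\sigma)+\sqrt{1-t}\,Y_k .
$$

Here $V_N$ is the perturbation in [13, (90)]. It has random amplitudes and changes the normalized pressure by $o(1)$. Let $Z_{N,M,t}$ be the integral of $e^{\mathcal H_t}$ against $\lambda_N$, the cascade, and the completing Gaussians. For replicas of the Gibbs measure, let $R_{12}$ be the spin overlap, let $r_{12}$ be the cascade ancestry, and put

$$
Q_{12}=M^{-1}\sum_ku'(X_k^1)u'(X_k^2).
$$

**Array limits.** The proof of [13, Proposition 6.1] uses two properties of the unperturbed model: invariance of the ancestry law and the bound $\operatorname{Var}\log Z_{N,M,t}=O(N)$. The first follows from [13, Lemma 3.1], with the fields included in the root data. Conditional on the fields, the variance bound [13, (97)] is unchanged, because its only condition on the spins is $\|\sigma\|^2=N$. As in (4), the fields add at most $4N\operatorname{Var}h$.

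That proposition and its subsequence selection therefore apply. Every dimension sequence has a subsequence with the following property, for almost every amplitude at $t=1$ and for almost every amplitude–time pair. Each further limit of the averaged replica array has the form

$$
(R_{ij},r_{ij})=(q(U_{ij}),\rho_d(U_{ij})),\qquad i\ne j .
$$

Here $q\in\mathcal Q$ is deterministic, $\rho_d$ is the ancestry quantile of the cascade, and $U$ is the cascade array with uniform overlap. The selection is simultaneous for finitely many deletions of rows or a spin. In Section 4.2 we work along such a convergent refinement.

**Constraint insertion.** Proposition 2.1 of [13] is stated for a general random measure independent of the rows to be inserted. We include the fields in its environment. With $c=(1-t)q^0+tq$, it gives the following conclusions.

- Inserting a fixed number $k$ of rows preserves $q$ and changes $\mathbb E\log Z$ by $k\Phi_u(c)+o(1)$.
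- Jointly with the array, $Q_{12}$ converges to $p_c(U_{12})$.
- The quantities $Q_{11}$ and $M^{-1}\sum_ku''(X_k)$ converge in mean square to constants.

At $t=1$, Lemma 3.6 of [13] combines these limits with Gaussian integration by parts in the rows, a step that does not involve the prior. It gives, in mean square,

$$
B_N+Q_{11}\longrightarrow\langle q,p_q\rangle,\qquad B_N=M^{-1}\sum_k\{u''(x_k)-x_ku'(x_k)\}. \tag{17}
$$

**Changes of density.** Lemmas 3.3 and 3.4 of [13] hold for arbitrary random base measures. The first states that, if sampled arrays and positive weights converge jointly and the weights have bounded moments of all positive and negative orders, then the reweighted arrays and the expected log normalizers converge. The second shows that these limits are unaffected by two kinds of error. One is a change of exponent that vanishes in mean square under the base measure, provided both exponents have bounded exponential moments. The other is a uniformly vanishing change in the covariance of an independent Gaussian term.

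## 4.2 Inserting spins

Let $W$ be a scalar cascade field with path $a$. In (6), take $X=(W+\sqrt{A-a_*}\,\xi)/\sqrt A$. Integration over $\xi$ gives

$$
\mathbb E_\xi e^{\ell_h(X)}=e^{A/2}\int e^{\tau W-a_*/2}\lambda^h(d\tau),\qquad
\frac{\mathbb E_\xi[\ell_h'(X)e^{\ell_h(X)}]}{\mathbb E_\xi e^{\ell_h(X)}}=\sqrt A\tanh(h+W).
$$

Thus inserting $n$ spins with independent fields and weights $e^{\tau_iW_i-a_*/2}$ is, up to a constant factor, an insertion of $n$ i.i.d. channels $\ell_{h_i}$. By [13, Corollary 3.2], it preserves the law of $U$ and has expected log normalizer $n\mathcal S(a)$. The same corollary gives, for bounded $\psi$,

$$
\mathbb E\langle\psi(U_{12})\tau^1\tau^2\rangle=\int_0^1\psi(r)\hat q_a(r)\,dr . \tag{18}
$$

**Lemma 4.1** (Overlap equation). *Every limit path satisfies $q=\hat q_a$, where $a=(1-t)a^0+t\alpha p_c$.*

*Proof.* Work in dimension $D=N+1$ and delete the last spin $\tau$, keeping the normalization $\sqrt D$. Denote the remaining inputs by $X_k^-$, and define $q^-,c^-,a^-$ from the deleted system. Replacing $V_D$ by $V_N$ changes its covariance by $O(N^{-1/4})$. Take as base measure the deleted Gibbs measure times $\lambda^{h_D}$. Taylor expansion gives

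$$
\sum_k\{u(X_k)-u(X_k^-)\}=\tau\sqrt{\frac tD}\sum_kg_{kD}\,u'(X_k^-)+\frac t{2D}\sum_ku''(X_k^-)+\varepsilon_N .
$$

The column $(g_{kD})$ is independent of the base measure. The centered quadratic term and the cubic remainder therefore have mean square $O(1/N)$. For each base state, both the exact and the approximate increments have bounded Lipschitz constant in this column and bounded mean. Their exponential moments are thus bounded, uniformly in $h_D$.

Add the source $\sqrt{1-t}\,W_D$ to the coefficient of $\tau$. Given the old replicas, this coefficient is Gaussian, and its off-diagonal covariance converges to $a^-(U_{12})$. Its variance and the sum involving $u''$ converge to constants. Since $\tau^2=1$, the excess diagonal variance and this sum contribute constant factors, which cancel on normalization.

Apply the change-of-density lemmas conditionally on $h_D$, and then average by dominated convergence. The limit is the scalar law (18) with path $a^-$. This law preserves $U$, and the full and deleted overlaps differ by $O(1/N)$. Hence $q^-=q$ and $a^-=a$.

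Since the fields are i.i.d., exchangeability of the coordinates gives

$$
\mathbb E\langle(\tau^1\tau^2-R_{12})\,\psi(R_{12},r_{12})\rangle=0
$$

for every continuous $\psi$. In the limit, $\int_0^1\psi(q,\rho_d)(\hat q_a-q)=0$. By the plateau properties, $\hat q_a$ is constant on each interval where both $q$ and $\rho_d$ are constant. It is therefore almost everywhere a Borel function of $(q,\rho_d)$. It follows that $\hat q_a=q$. $\square$

**Lemma 4.2** (Block increment). *At $t=1$, put $A_N(M)=\mathbb E\log Z_{N,M,1}$ and $a=\alpha p_q$. For fixed $n$,*

$$
A_{N+n}(M)-A_N(M)\longrightarrow n\{\mathcal S(a)+\tfrac12\langle a,q\rangle\}.
$$

*The left side is bounded below uniformly in the amplitudes and in large $N$.*

*Proof.* Put $D=N+n$. The $k$th input after insertion of $\tau\in\{-1,1\}^n$ is

$$
\sqrt{N/D}\,x_k+D^{-1/2}\sum_{i\le n}g_{k,N+i}\tau_i .
$$

The expansion in [13, Section 5.3] replaces the increment of the Hamiltonian by

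$$
E_N=\sum_{i\le n}\tau_i\,D^{-1/2}\sum_kg_{k,N+i}\,u'(x_k)+\frac{Mn}{2D}B_N .
$$

Under the old Gibbs measure times the uniform law of $\tau$, the error has mean square $O(1/N)$, and both exponents have bounded exponential moments. These estimates involve the old spins only through $\sum_kx_k^2\le\|(g_{ki})\|_{\rm op}^2$. They therefore hold for our old Gibbs measure. By (16), they also hold for the biased law of $\tau$, uniformly in the new fields. The perturbation is replaced as in Lemma 4.1.

Given the old replicas, the coefficients of the $\tau_i$ are independent Gaussian fields with covariance $(M/D)Q$. Each converges to a cascade field with path $a$, plus an excess diagonal variance $\alpha\lim Q_{11}-a_*$. Integrate this excess and use (17). The limiting weight is

$$
e^{n\langle a,q\rangle/2}\prod_{i\le n}e^{\tau_iW_i-a_*/2}.
$$

The change-of-density lemmas, applied conditionally on the new fields, give the stated limit. For the uniform lower bound, apply Jensen's inequality to $E_N$. Its Gaussian part is centered, and the operator-norm bound controls $\mathbb E\langle|B_N|\rangle$. $\square$

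## 4.3 The two bounds

*Proof of Proposition 2.1. Lower bound.* Let $I$ be the right side of (8). Take $t=1$ and $m_N=2+\lfloor\alpha N\rfloor$. To pass from $(N,m_N)$ to $(N+n,m_{N+n})$, first insert the rows, whose number is within one of $\alpha n$. Then insert the $n$ spins. Constraint insertion and Lemmas 4.1–4.2 show that, along every selected convergent refinement,

$$
\liminf\{A_{N+n}(m_{N+n})-A_N(m_N)\}\ge nI-\sup_{\mathcal Q}|\Phi_u| .
$$

By Jensen's inequality, each row changes $A_N$ by at least $\mathbb Eu(\xi)$. Thus the increments are uniformly bounded below, and Fatou's lemma gives the same bound after averaging the amplitudes. The starting subsequence was arbitrary, so the averaged bound holds along the full sequence. Telescope in steps of $n$, divide by $N$, and let $n\to\infty$. Removing $V_N$ and changing $o(N)$ rows costs $o(N)$. This proves (8).

*Upper bound.* Put $\varphi_N(t)=N^{-1}\mathbb E\log Z_{N,M,t}$. Gaussian integration by parts with the fields held fixed gives, as in [13, (53)],

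$$
\varphi_N'(t)=\frac12\langle a^0,q^0\rangle-\frac12\,\mathbb E\Big\langle\big(R_{12}-q^0(r_{12})\big)\Big(\frac MNQ_{12}-a^0(r_{12})\Big)\Big\rangle ,
$$

where a grid path takes its last value at ancestry one. The expectation on the right is uniformly bounded. For $0<t<1$, along each selected refinement it converges to

$$
\langle q-q^0,\alpha p_c-a^0\rangle=t^{-1}\langle\hat q_a-q^0,a-a^0\rangle\ge0,
$$

by Lemma 4.1 and (9). Average over time and amplitudes, and apply Fatou's lemma. At $t=1$ the pressure is $\mathbb EF_N(u)+o(1)$. At $t=0$, after removal of $V_N$, the cascade recursions of the independent rows and spins add. Hence $\varphi_N(0)\to\mathcal S(a^0)+\alpha\Phi_u(q^0)$. This proves (10). $\square$

# 5 First-order transitions

We prove Theorem 1.4 by direct estimates on the energy per spin

$$
Y(\sigma)=\frac1N\sum_{k\le M}v_K(x_k(\sigma)).
$$

## 5.1 A nonconvex entropy cost

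Put

$$
\Gamma(b)=\mathbb E\log\frac{\cosh(h+b\xi)}{\cosh h}.
$$

Then $\Gamma''>0$, and Gaussian integration by parts gives

$$
\Gamma'(b)=\mathbb E\,\xi\tanh(h+b\xi)=b\,(1-\mathsf q(b)).
$$

The equation $\sqrt y=\Gamma'(b)$ defines a smooth increasing bijection $y\mapsto b(y)$ from an interval $(0,y_\infty)$ onto $(0,\infty)$. Define

$$
J(y)=b(y)\sqrt y-\Gamma(b(y))\ge0,\qquad\text{so that}\qquad J'(y)=\frac1{2\{1-\mathsf q(b(y))\}} .
$$

Since $\mathsf q$ is not nondecreasing, $J$ is not convex. Hence there are points $0<y_-<y_+<y_\infty$, a compact interval $E\subset(y_-,y_+)$ of length $\Delta>0$, and $\delta>0$ such that

$$
J\ge\mathsf c+3\delta\quad\text{on }E. \tag{19}
$$

Here $\mathsf c$ is the affine function that agrees with $J$ at $y_-$ and $y_+$. These choices depend only on $\pi$.

**Lemma 5.1.** *For all sufficiently large $K$, we have $\alpha\,\mathbb Ev_K(\xi)<y_-$, and*

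$$
\mathbb P\Big(\lambda_N\{Y\ge y\}\le e^{-N(\mathsf c(y)+2\delta)}\Big)\longrightarrow1\qquad(y\in E), \tag{20}
$$

$$
\liminf_NP_N(\beta)\ge\beta y-\mathsf c(y)-\delta\qquad(\beta\ge0,\ y_-\le y\le y_+). \tag{21}
$$

*Proof.* The first assertion follows from $\mathbb Ev_K(\xi)\le K^2e^{-K^2/2}$. For a set $S$ of $n$ rows, write $g_S=n^{-1/2}\sum_{k\in S}g_k$. This is a standard Gaussian vector.

*Upper bound.* Let $y\in E$, $b=b(y)$, and $n=\lceil yN/K^2\rceil$. If $Y(\sigma)\ge y$, then at least $n$ rows have $x_k(\sigma)\ge K$. For a set $S$ of $n$ such rows,

$$
g_S\cdot\sigma\ge K\sqrt{nN}\ge N\sqrt y .
$$

Therefore

$$
\lambda_N\{Y\ge y\}\le\sum_{|S|=n}e^{-Nb\sqrt y+\Psi(g_S)},\qquad
\Psi(z)=\sum_{i\le N}\log\frac{\cosh(h_i+bz_i)}{\cosh h_i}.
$$

For large $N$, the number of sets is at most $(eM/n)^n\le e^{\varepsilon_KN}$. Here $\varepsilon_K>0$ can be chosen independent of $y\in E$, with $\varepsilon_K\to0$ as $K\to\infty$.

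The function $\Psi$ is $b\sqrt N$-Lipschitz. Its Gaussian mean given the fields is $N\Gamma(b)+o(N)$, by the law of large numbers. For each $S$, the probability that $\Psi(g_S)$ exceeds this mean by $2bN\sqrt{\varepsilon_K}$ is at most $e^{-2\varepsilon_KN}$. A union bound shows that, with probability tending to one,

$$
\frac1N\log\lambda_N\{Y\ge y\}\le-J(y)+\varepsilon_K+3b\sqrt{\varepsilon_K}.
$$

Since $b$ is bounded on $E$, (19) gives (20) for large $K$.

*Lower bound.* The right side of (21) is affine in $y$, so it suffices to treat $y=y_\pm$. Choose $y<y'<y''<y_\infty$ with $J(y'')\le J(y)+\delta$. Put $b=b(y'')$, $n=\lfloor y'N/K^2\rfloor$, and $S=\{1,\dots,n\}$. For large $K$ and $N$ we have $n\le M$. Let $\tilde\lambda$ be the probability measure proportional to $e^{b\,g_S\cdot\sigma}\lambda_N(d\sigma)$. The Gibbs variational inequality gives

$$
F_N(\beta v_K)\ge\beta\int Y\,d\tilde\lambda-\frac1N\int\log\frac{d\tilde\lambda}{d\lambda_N}\,d\tilde\lambda . \tag{22}
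$$

Sample $\sigma$ from $\tilde\lambda$. Under the joint law of $\sigma$ and the disorder, the triples $(h_i,(g_S)_i,\sigma_i)$ are i.i.d., with $\mathbb E(g_S)_i\sigma_i=\Gamma'(b)=\sqrt{y''}$. The entropy term in (22) therefore has mean $J(y'')$, and $g_S\cdot\sigma/N\to\sqrt{y''}$ in probability.

For $k\in S$, the vector $g_k-g_S/\sqrt n$ is Gaussian with covariance $(1-1/n)I$ and is independent of $(g_S,\sigma)$. Hence $x_k(\sigma)$ converges in law to $K\sqrt{y''/y'}+\xi$. Since $v_K\ge0$,

$$
\liminf_N\mathbb E\int Y\,d\tilde\lambda\ge y'\,\mathbb P\big(K\sqrt{y''/y'}+\xi\ge K+1\big).
$$

The right side exceeds $y$ for large $K$, independently of $\beta$. Taking expectations in (22) proves (21). $\square$

## 5.2 The jump and the rate function

*Proof of Theorem 1.4.* Fix $K$ as in Lemma 5.1, and work along a subsequence on which $P_N\to P$. By (4), $F_N(\beta v_K)\to P(\beta)$ in probability for every $\beta$.

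*The jump.* Suppose that $P$ is differentiable at some $\beta>0$ and that $y=P'(\beta)$ lies in the interior of $E$. Fix a small $\varepsilon>0$. Exponential Markov inequalities at neighboring values of $\beta$ show that the Gibbs mass of $\{|Y-y|\le\varepsilon\}$ tends to one in probability. Thus, with probability tending to one,

$$
e^{NF_N(\beta v_K)}\le2e^{N\beta(y+\varepsilon)}\lambda_N\{Y\ge y-\varepsilon\}.
$$

Apply (20) and let $\varepsilon\downarrow0$. This gives $P(\beta)\le\beta y-\mathsf c(y)-2\delta$, contradicting (21). So $P'$ takes no value in the interior of $E$ at a positive point of differentiability.

The annealed bound $P(\beta)\le\alpha\log\mathbb Ee^{\beta v_K(\xi)}$ gives $P'(0+)<y_-$. On the other hand, (21) at $y_+$ gives $\lim_{\beta\to\infty}P'(\beta+)\ge y_+$. Hence

$$
\beta_c=\inf\{\beta\ge0:P'(\beta+)>\min E\}
$$

is positive and finite, and $P'(\beta_c-)\le\min E$. At every point of differentiability beyond $\beta_c$, the derivative is at least $\max E$. These points are dense, so $P'(\beta_c+)\ge\max E$. The jump is at least $\Delta$.

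*The rate function.* Suppose that (e) holds. The map $\mu\mapsto\alpha\int v_K\,d\mu$ is bounded, continuous, and affine. By the contraction principle, $Y$ almost surely satisfies a large deviation principle under $\lambda_N$, at speed $N$, with a good convex rate function $I$. Varadhan's lemma and bounded convergence show that $P_N$ converges to the convex conjugate $P$ of $I$. Since $I$ is convex,

$$
I(y)=\sup_{\beta\in\mathbb R}\{\beta y-P(\beta)\}.
$$

Let $y$ lie in the interior of $E$. For $\beta<0$, Jensen's inequality gives $P(\beta)\ge\beta\alpha\,\mathbb Ev_K(\xi)\ge\beta y$. For $\beta\ge0$ we use (21). As $\mathsf c(y)\ge0$, the two bounds give $I(y)\le\mathsf c(y)+\delta$. The large deviation lower bound then yields, for each $y'<y$,

$$
\liminf_N\frac1N\log\lambda_N\{Y>y'\}\ge-\mathsf c(y)-\delta\qquad\text{almost surely.}
$$

For $y'\in E$ close to $y$, this contradicts (20). $\square$
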